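\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\overline{x}}
\newcommand{\og}{\overline{g}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Convergence Analysis of Stochastic Accelerated Gradient Methods under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
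\maketitle

\begin{abstract}
Yu, Hong and Lin proved high-probability rates of order $\tilde{\cO}(1/\sqrt{T})$, improving to $\tilde{\cO}(1/T)$ for small noise, for the Randomized Stochastic Accelerated Gradient (RSAG) method under $(L_0,L_1)$-smoothness and relaxed affine variance noise. We give a short proof of this result for constant and adaptive step sizes, and for non-convex and convex objectives, with the same assumptions and for the same step sizes. Both non-convex rates are deterministic consequences of one martingale inequality in which no step size appears. Adaptive step sizes are inserted afterwards, by cutting the run at a last-passage time and summing by parts. Each convex rate needs one more martingale inequality. SGD and AdaGrad-Norm are special cases.
\end{abstract}

\section{Introduction}
This paper is about first-order methods for the problem
\begin{align}\label{problem}
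\min_{x\in\mR^d} f(x)=\mE_{z\sim\mathcal{D}}[f_z(x;z)],
\end{align}
in which $f$ need not be convex and is accessed through sampled gradients $g_t$.

Stochastic Gradient Descent (SGD) \cite{robbins} moves along $-g_t$ with a step size chosen in advance. AdaGrad-Norm \cite{duchi,ward} instead fixes $\eta,G_0>0$ and uses
\begin{align}\label{adaptive}
\eta_t=\frac{\eta}{G_t},\qquad G_t^2=G_0^2+\sum_{k=1}^t\|g_k\|^2 .
\end{align}
Since $\eta_t$ depends on $g_t$, the noise weighted by $\eta_t$ is no longer a martingale difference. Much of the work in analyzing the method goes into this point.

Two relaxations of the classical assumptions add to the difficulty. The relaxed affine variance model \cite{khaled,hong} lets the squared noise be as large as $A(f(x)-f^*)+B\|\nabla f(x)\|^2+C$. Generalized smoothness \cite{zhang19,zhang20} lets the curvature grow with the gradient.

\begin{definition}\label{def}
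Let $L_0>0$ and $L_1\ge0$. A differentiable function $f$ is $(L_0,L_1)$-smooth if
\begin{align}\label{smooth}
\|\nabla f(x)-\nabla f(y)\|\le\left(L_0+L_1\|\nabla f(y)\|\right)\|x-y\|\quad\text{whenever } L_1\|x-y\|\le1 .
\end{align}
\end{definition}

Yu, Hong and Lin \cite{yhl} analyzed RSAG \cite{ghadimi}, a momentum scheme containing SGD and AdaGrad-Norm, under both relaxations. Their main result, \cite[Theorems 1--4]{yhl}, is that after $T$ iterations, with high probability, the error is at most
\[
\mathrm{poly}\Big(\log\frac{T}{\delta}\Big)\cdot\cO\bigg(\frac1T+\sqrt{\frac{A+C}{T}}\bigg),
\]
where $\delta$ is the failure probability. The error is the average squared gradient norm in the non-convex case and the function value gap in the convex case. For convex $f$ and adaptive step sizes, $A$ disappears from the square root.

We give a simpler proof of this result. The contributions are the following.
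\begin{enumerate}[(a)]
\item We show that non-increasing step sizes can be inserted into an unweighted martingale bound path by path, however they depend on the noise (Lemma \ref{lem:key}). The non-convex analysis then needs no decorrelated step size, and the constant and adaptive cases rest on the same inequality.
\item We treat the momentum by one scalar recursion and apply smoothness only at the query points. In each theorem, a single inequality both confines the iterates and gives the rate.
\item We recover \cite[Theorems 1--4]{yhl} with the original parameters (Proposition \ref{prop:recover}). The tuning-free results for smooth functions, \cite[Theorems 5--6]{yhl}, are the case $L_1=0$ of the same statements. For constant step sizes, our conditions also admit a tuning without any $\log T$ factor.
\end{enumerate}

Section \ref{sec:disc} discusses earlier work, Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} states the results. They are proved in Sections \ref{sec:const}--\ref{sec:smooth}. Appendix \ref{app:lemmas} proves two standard lemmas, and Appendix \ref{app:recover} substitutes the parameters of \cite{yhl}. The only results quoted without proof are Hoeffding's lemma and Ville's inequality.

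\paragraph{Notations}
We write $[T]=\{1,\dots,T\}$, $u^+=\max\{u,0\}$ and $1/0=\infty$. The symbol $\mE_t$ is the expectation given the samples $z_1,\dots,z_{t-1}$, and a sequence is \emph{predictable} if its $t$-th term is determined by these samples. Throughout, $\delta\in(0,1)$ and $\ell=\log(1/\delta)$. Constants in $\cO(\cdot)$ do not depend on $T$ or $\delta$, and $\tilde{\cO}(\cdot)$ also hides logarithms.

\section{Discussions}\label{sec:disc}
We restrict attention to the work closest to the proof and to the sources of its ingredients.

\paragraph{Accelerated Gradient Descent}
The comparison of RSAG with SGD through the distance between two of its sequences is due to \cite{ghadimi} and is used in \cite{kavis,yhl}. Lemma \ref{lem:momentum} obtains the same estimates without unrolling the iteration. More recently, \cite{yulin} proved accelerated convex rates and a non-convex rate for the stochastic Nesterov method under a wider smoothness condition. Those results do not concern the step sizes \eqref{adaptive}.

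\paragraph{Adaptive Step Sizes}
The usual treatment replaces $\eta_t$ by a predictable proxy and bounds the error \cite{ward,faw,attia,hong,yhl}. In \cite{wang} the proxy is $\eta_{t-1}$ and the error telescopes; we use this device once, in the convex case. The analysis in \cite{kavis} avoids proxies by dividing by $\eta_t$, but assumes bounded gradients. Summation by parts was used in \cite{dog} to remove monotone weights from a martingale sum. We are not aware of an earlier use of the last-passage argument in Lemma \ref{lem:key}. Lemma \ref{lem:energy} is an estimate from \cite{attia,yhl}, with an integral in place of the case analysis. The final self-bounding step is standard \cite{levy}; see \cite{ou} for a recent version that assumes bounded iterates.

\paragraph{Generalized Smoothness and Concentration}
As in \cite{attia,hong,yhl}, we show that the iterates stay in a sublevel set. We phrase this through an exit time, as in \cite{li}. The analogous confinement to a ball appears in \cite{gorbunov}. Exponential supermartingales are a common tool for SGD \cite{liu}, and so is Ville's inequality \cite{aolaritei,lichen}. Lemma \ref{lem:smooth} collects two calculations that are also made in \cite{yhl}. Table \ref{table} lists what changes relative to that paper.

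\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the two proofs.}\label{table}
\begin{tabular}{|p{3.5cm}|p{6cm}|p{5.2cm}|}
\hline
 & \textbf{Proof in \cite{yhl}} & \textbf{This proof}\\\hline
Momentum & unrolled weights and double sums & one recursion\\\hline
Dependence of $\eta_t$ on $g_t$ & two proxy step sizes, each with a comparison lemma & Lemma \ref{lem:key}; one telescoping sum in the convex case\\\hline
Concentration & union bounds over time; empirical Bernstein bound over dyadic scales & Ville's inequality\\\hline
Events in Thms 1--4 & $1,\ 3,\ 1,\ 4$ & $1,\ 2,\ 1,\ 2$\\\hline
Smooth functions & separate analysis & the case $L_1=0$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
The norm is Euclidean, and $z_1,z_2,\dots$ are independent samples from $\mathcal D$.

\paragraph{Assumptions}
In all results, $f$ is $(L_0,L_1)$-smooth and the following hold.
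\begin{enumerate}
\item \textbf{Lower bound:} $f^*=\inf_x f(x)>-\infty$.
\item \textbf{Unbiasedness:} $\mE_z[\nabla f_z(x;z)]=\nabla f(x)$ for every $x$.
\item \textbf{Relaxed affine variance:} there are $A,B\ge0$ and $C>0$ such that, for every $x$, almost surely,
\[
\|\nabla f_z(x;z)-\nabla f(x)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C .
\]
\end{enumerate}
In the convex results, as in \cite{yhl}, $f$ has a minimizer $x^*$. We put $D=\|x_1-x^*\|$.

\begin{algorithm}[H]
\caption{RSAG}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\tilde x_1=x_1\in\mR^d$, step sizes $\theta_t,\gamma_t$, weights $\alpha_t=2/(t+1)$.
\For{$t=1,\dots,T$}
\State $\ox_t=\alpha_tx_t+(1-\alpha_t)\tilde x_t$ and $g_t=\nabla f_z(\ox_t;z_t)$;
\State $x_{t+1}=x_t-\theta_tg_t$ and $\tilde x_{t+1}=\ox_t-\gamma_tg_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every result covers both $\gamma_t=(1+\alpha_t)\theta_t$ and $\gamma_t=\theta_t$. The second choice is SGD when $\theta_t=\eta$, and AdaGrad-Norm when $\theta_t=\eta_t$. We define $\ox_{T+1}$ by the formula in line 2.

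\section{Main Results}\label{sec:main}
Write $\Delta_t=f(\ox_t)-f^*$, $\og_t=\nabla f(\ox_t)$ and $\xi_t=g_t-\og_t$. Each theorem involves a deterministic level $F>\Delta_1$ and the constants
\begin{equation}\label{constants}
\begin{aligned}
M&=2\sqrt{L_0F+L_1^2F^2}, &\qquad L&=L_0+L_1M,\\
P&=\sqrt{AF+BM^2+C}, & a&=A+(B+1)M^2/F .
\end{aligned}
\end{equation}
On the set $\{f-f^*\le F\}$, the numbers $M$, $L$ and $P$ bound the gradient, the curvature and the noise.

\subsection{Results for Constant Step Sizes}
\subsubsection*{Non-convex Optimization}
\begin{theorem}\label{thm1}
Let $L_1>0$ and $F\ge8(\Delta_1+1)+4L_0/(3L_1^2)$. Run Algorithm \ref{alg} with $\theta_t=\eta>0$, where
\begin{align}\label{eta const}
\eta\le\min\left\{\frac1{4\sqrt{LAT}},\ \frac1{2\sqrt{LCT}},\ \frac1{8L(B+1)},\ \frac1{8L_1(M+P)},\ \frac{F}{6P^2\ell}\right\}.
\end{align}
Then, with probability at least $1-\delta$,
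\begin{align}\label{rate1}
\frac1T\sum_{t=1}^T\|\nabla f(\ox_t)\|^2\le\frac{4\Delta_1}{\eta T}+16\eta L(AF+C)+\frac{8P^2\ell}{T}.
\end{align}
\end{theorem}

The level $F$ may be chosen independently of $T$ and $\delta$. The largest admissible $\eta$ then gives the rate $\cO\big((1+\ell)/T+\sqrt{(A+C)/T}\big)$.

\subsubsection*{Convex Optimization}
\begin{theorem}\label{thm2}
In the setting of Theorem \ref{thm1}, suppose also that $f$ is convex and $\eta\le1/(16a)$. Then, with probability at least $1-2\delta$,
\begin{align}\label{rate2}
f\bigg(\frac1T\sum_{t=1}^T\ox_t\bigg)-f^*\le\frac{8D^2}{\eta T}+80\eta C(1+\ell).
\end{align}
\end{theorem}

\subsection{Results for Adaptive Step Sizes}
\subsubsection*{Non-convex Optimization}
\begin{theorem}\label{thm3}
Run Algorithm \ref{alg} with $\theta_t=\eta_t$ from \eqref{adaptive}. Put
\[
H=\log\left(1+\frac{2T(M^2+P^2)}{G_0^2}\right),\qquad Q=\Delta_1+2L\eta^2H+2\eta P\sqrt{\ell H},
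\]
and suppose that $\eta$ and $F$ satisfy
\begin{align}\label{eta adapt}
8L_1\eta\le1,\qquad \tfrac75Q+13L_0\eta^2\le F .
\end{align}
Then, with probability at least $1-\delta$,
\begin{align}\label{rate3}
\frac1T\sum_{t=1}^T\|\nabla f(\ox_t)\|^2\le\frac1T\left(4P^2\ell+\frac{2QG_0}{\eta}+\frac{4(B+1)Q^2}{\eta^2}\right)+\frac{2Q}{\eta}\sqrt{\frac{2(AF+C)}{T}} .
\end{align}
\end{theorem}

\subsubsection*{Convex Optimization}
\begin{theorem}\label{thm4}
In the setting of Theorem \ref{thm3}, suppose also that $f$ is convex. Put
\[
W=\frac{(1+4\ell)P^2}{G_0^2}+\log\left(1+\frac{TP^2}{G_0^2}\right),\qquad R^2=4D^2+20\eta^2H+80\eta^2(1+\ell)W .
\]
Then, with probability at least $1-2\delta$,
\begin{align}\label{rate4}
f\bigg(\frac1T\sum_{t=1}^T\ox_t\bigg)-f^*\le\frac1T\left(\frac{R^2G_0}{2\eta}+\frac{aR^4}{8\eta^2}\right)+\frac{R^2}{\eta}\sqrt{\frac{C}{2T}} .
\end{align}
\end{theorem}

The rates in \cite[Theorems 1--4]{yhl} abbreviate explicit bounds derived in their proofs. The next statement shows that all four rates follow from the theorems above. Its proof is a substitution, carried out in Appendix \ref{app:recover}.

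\begin{proposition}\label{prop:recover}
For $i=1,2,3,4$, the step size and the function gap bound of \cite[Theorem $i$]{yhl}, taken as $\eta$ and $F$, satisfy the hypotheses of Theorem $i$ above. With these choices, \eqref{rate1} and \eqref{rate3} are at most the corresponding explicit bounds of \cite{yhl}, and \eqref{rate2} is at most $12$ times the corresponding bound. For $T\ge2$, \eqref{rate4} is at most the corresponding bound plus $G_0^2/(16L_0T)$.
\end{proposition}

\subsection{Results for Adaptive Step Sizes under Standard Smoothness}
When $L_1=0$, no restriction on $\eta$ remains.

\begin{corollary}\label{cor}
Let $L_1=0$ and $T\ge2$, and fix any $\eta,G_0>0$. Then \eqref{eta adapt} holds for some $F=\cO((1+\ell)\log(T/\delta))$. For this $F$, the bounds \eqref{rate3} and \eqref{rate4} are, respectively,
\[
\cO\bigg(\frac{(B+1)F^2}{T}+F\sqrt{\frac{AF+C}{T}}\bigg)\quad\text{and}\quad
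\cO\bigg(\frac{(A+B+1)R^4}{T}+R^2\sqrt{\frac CT}\bigg),
\]
with $R^2=\cO(D^2+(1+\ell)^2F)$.
\end{corollary}

Since $F=\cO(\log^2(T/\delta))$, this contains \cite[Theorems 5--6]{yhl}.

\section{Analysis for Constant Step Sizes}\label{sec:const}
The lemmas of this section hold for both step size rules and are reused in Section \ref{sec:adapt}. Put $s_t=\theta_tg_t$ and
\[
N_n=\sum_{t=1}^n\|\og_t\|^2,\qquad X_n=\sum_{t=1}^n\Delta_t,\qquad S_n=\sum_{t=1}^n\la\og_t,g_t\ra,\qquad V_n=\sum_{t=1}^n\|s_t\|^2 ,
\]
where empty sums are zero. Let $\tau$ be the largest $n\in[T]$ such that $\Delta_1,\dots,\Delta_n\le F$. The indicator $\one_{t\le\tau}$ is predictable, and $\Delta_{\tau+1}\le F$ forces $\tau=T$.

For $t\le\tau$, Lemma \ref{lem:smooth}(i) gives $\|\og_t\|^2\le M^2\Delta_t/F$. Together with Assumption 3, this yields
\begin{align}\label{local}
\|\og_t\|\le M,\qquad\|\xi_t\|\le P,\qquad\|\xi_t\|^2\le P^2\Delta_t/F+C\qquad(t\le\tau).
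\end{align}
Since $\|g_t\|^2\le2\big(A\Delta_t+(B+1)\|\og_t\|^2+C\big)$, for $n\le\tau$ we also have
\begin{align}\label{energy}
\sum_{t=1}^n\|g_t\|^2\le2(B+1)N_n+2T(AF+C),\qquad\sum_{t=1}^n\|g_t\|^2\le2aX_n+2CT .
\end{align}

\subsection{Non-convex Optimization}
We prove a descent inequality and a lower bound on $S_n$, both valid up to time $\tau$, and then combine them at $n=\tau$. The first lemma is the only place where the form of the momentum matters.

\begin{lemma}\label{lem:momentum}
Let $e_t=\ox_t-x_t$. For every $n\in[T]$,
\[
\|e_{n+1}\|\le\max_{t\le n}\|s_t\|,\qquad\sum_{t=1}^n\|s_t\|\left(\|e_t\|+\tfrac12\|s_t\|\right)\le2V_n .
\]
\end{lemma}
\begin{proof}
We have $e_1=0$ and $e_{t+1}=\frac{t}{t+2}\big(e_t-(\gamma_t-\theta_t)g_t\big)$. Since $|\gamma_t-\theta_t|\le\frac{2}{t+1}\theta_t$,
\[
\|e_{t+1}\|\le\frac{t}{t+2}\|e_t\|+\frac{2}{t+2}\|s_t\| .
\]
The right side is a convex combination, which gives the first claim. By convexity of the square,
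\[
\|e_t\|^2\le2\|s_t\|^2+(t+1)\|e_t\|^2-(t+2)\|e_{t+1}\|^2 .
\]
Hence $\sum_{t\le n}\|e_t\|^2\le2V_n$. By Cauchy--Schwarz, the sum in the second claim is at most $(\sqrt2+\frac12)V_n\le2V_n$.
\end{proof}

\begin{lemma}\label{lem:descent}
If $8L_1\|s_t\|\le1$ for all $t\le\tau$, then
\[
f(x_{\tau+1})-f^*+\sum_{t=1}^\tau\theta_t\la\og_t,g_t\ra\le\Delta_1+2LV_\tau .
\]
\end{lemma}
\begin{proof}
Let $t\le\tau$ and $u\in[0,1]$. The distance from $x_t-us_t$ to $\ox_t$ is at most $\|e_t\|+u\|s_t\|\le1/L_1$. So \eqref{smooth} with $y=\ox_t$ gives
\[
f(x_{t+1})-f(x_t)+\la\og_t,s_t\ra=\int_0^1\la\og_t-\nabla f(x_t-us_t),s_t\ra\,du\le L\|s_t\|\left(\|e_t\|+\tfrac12\|s_t\|\right).
\]
Sum over $t\le\tau$, and use $x_1=\ox_1$ and Lemma \ref{lem:momentum}.
\end{proof}

\begin{lemma}\label{lem:event}
The following event $\cE$ has probability at least $1-\delta$:
\begin{align}\label{event}
S_n\ge\tfrac34N_n-2P^2\ell\qquad\text{for all }0\le n\le\tau .
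\end{align}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:ville}(i) to $Z_t=-\one_{t\le\tau}\la\og_t,\xi_t\ra/(2P^2)$, with $c_t=\one_{t\le\tau}\|\og_t\|/(2P)$. For $n\le\tau$ its conclusion reads $(N_n-S_n)/(2P^2)\le N_n/(8P^2)+\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Work on $\cE$. For $t\le\tau$ we have $\|s_t\|\le\eta(M+P)\le1/(8L_1)$, so Lemma \ref{lem:descent} applies. Bound $S_\tau$ by \eqref{event} and $V_\tau$ by \eqref{energy}. Since $4L\eta(B+1)\le\frac12$, we get
\begin{align}\label{master1}
f(x_{\tau+1})-f^*+\frac\eta4N_\tau\le\Delta_1+4L\eta^2T(AF+C)+2\eta P^2\ell .
\end{align}
By \eqref{eta const}, the right side is at most $\Delta_1+F/4+1+F/3$. Also $\|e_{\tau+1}\|\le1/(8L_1)$ by Lemma \ref{lem:momentum}. Lemma \ref{lem:smooth}(ii) and the lower bound on $F$ now give
\[
\Delta_{\tau+1}\le\frac75\left(\Delta_1+1+\frac{7F}{12}\right)+\frac{13L_0}{64L_1^2}\le\frac75\left(\frac F8+\frac{7F}{12}\right)<F .
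\]
Thus $\tau=T$, and \eqref{master1} multiplied by $4/(\eta T)$ yields \eqref{rate1}.
\end{proof}

\subsection{Convex Optimization}
We repeat the argument with the squared distance to $x^*$ in place of $f$. Put $v_t=\ox_t-x^*$. Given a deterministic radius $R\ge D$, let $\nu$ be the largest $n\le\tau$ such that $\|v_1\|,\dots,\|v_n\|\le R$. The indicator $\one_{t\le\nu}$ is predictable, and $\|v_{\nu+1}\|\le R$ forces $\nu=\tau$.

\begin{lemma}\label{lem:convex}
If $f$ is convex, then for every $n\in[T]$,
\[
\|v_{n+1}\|^2+4\sum_{t=1}^n\theta_t\Delta_t\le2D^2+10V_n-4\sum_{t=1}^n\theta_t\la v_t,\xi_t\ra .
\]
\end{lemma}
\begin{proof}
Expanding the square gives
\[
\tfrac12\|x_{t+1}-x^*\|^2-\tfrac12\|x_t-x^*\|^2+\la v_t,s_t\ra=\la e_t,s_t\ra+\tfrac12\|s_t\|^2 .
\]
By Lemma \ref{lem:momentum}, the right sides sum to at most $2V_n$, and $\|v_{n+1}\|^2\le2\|x_{n+1}-x^*\|^2+2V_n$. It remains to use $\la v_t,g_t\ra\ge\Delta_t+\la v_t,\xi_t\ra$, which holds by convexity.
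\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $R^2=6D^2+60\eta^2CT(1+\ell)$ and $\lambda=6\eta\ell/R^2$. By \eqref{local}, Lemma \ref{lem:ville}(i) applies to $Z_t=-\one_{t\le\nu}\lambda\la v_t,\xi_t\ra$ with $c_t^2=\one_{t\le\nu}\lambda^2R^2(P^2\Delta_t/F+C)$. Work on the intersection of its event with $\cE$. This has probability at least $1-2\delta$, and $\tau=T$ on it by the previous proof. Using $6\eta P^2\ell\le F$, we obtain
\[
-4\eta\sum_{t=1}^\nu\la v_t,\xi_t\ra\le12\eta^2\ell\left(\frac{P^2X_\nu}{F}+CT\right)+\frac23R^2\le2\eta X_\nu+12\eta^2CT\ell+\frac23R^2 .
\]
By \eqref{energy} and $16a\eta\le1$, we have $10V_\nu\le\frac54\eta X_\nu+20\eta^2CT$. Lemma \ref{lem:convex} therefore gives
\[
\|v_{\nu+1}\|^2+\tfrac34\eta X_\nu\le2D^2+20\eta^2CT(1+\ell)+\tfrac23R^2=R^2 .
\]
So $\nu=T$ and $X_T\le4R^2/(3\eta)$. Jensen's inequality yields \eqref{rate2}.
\end{proof}

\section{Analysis for Adaptive Step Sizes}\label{sec:adapt}
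Now $\theta_t=\eta/G_t$, so $\|s_t\|\le\eta$. Since $\|g_t\|^2/G_t^2=1-G_{t-1}^2/G_t^2\le\log(G_t^2/G_{t-1}^2)$, \eqref{local} gives
\begin{align}\label{V}
V_\tau\le\eta^2\log(G_\tau^2/G_0^2)\le\eta^2H .
\end{align}

\subsection{Non-convex Optimization}
Lemma \ref{lem:descent} contains a weighted sum, while $\cE$ controls the unweighted sums $S_n$. To pass from one to the other, we cut the run at the last time at which $S_n\le0$. Up to that time, \eqref{event} forces the true gradients to be small. After it, all partial sums are positive, and non-increasing weights preserve positivity.

\begin{lemma}\label{lem:key}
On $\cE$, if $n\in[\tau]$ and $\theta_1\ge\dots\ge\theta_n\ge0$, then
\[
\sum_{t=1}^n\theta_t\la\og_t,g_t\ra\ge\theta_nS_n^+-2P\sqrt{\ell V_n}.
\]
\end{lemma}
\begin{proof}
Let $m$ be the largest index in $\{0,\dots,n\}$ with $S_m\le0$. By \eqref{event}, $N_m\le4P^2\ell$. Hence, by Cauchy--Schwarz,
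\[
\sum_{t=1}^m\theta_t\la\og_t,g_t\ra\ge-\sqrt{N_mV_m}\ge-2P\sqrt{\ell V_n}.
\]
If $m=n$, this is the claim. Otherwise $S_t>0\ge S_m$ for $m<t\le n$, and summation by parts gives
\[
\sum_{t=m+1}^n\theta_t\la\og_t,g_t\ra=\theta_n(S_n-S_m)+\sum_{t=m+1}^{n-1}(\theta_t-\theta_{t+1})(S_t-S_m)\ge\theta_nS_n^+ .\qedhere
\]
\end{proof}

No expectation is taken in this proof. It is therefore irrelevant that $m$ is not a stopping time and that $\theta_t$ depends on $g_t$.

\begin{proof}[Proof of Theorem \ref{thm3}]
Work on $\cE$. Lemmas \ref{lem:descent} and \ref{lem:key}, with \eqref{V}, give
\begin{align}\label{master3}
f(x_{\tau+1})-f^*+\theta_\tau S_\tau^+\le\Delta_1+2L\eta^2H+2\eta P\sqrt{\ell H}=Q .
\end{align}
Since $\|e_{\tau+1}\|\le\eta$, Lemma \ref{lem:smooth}(ii) yields $\Delta_{\tau+1}\le\frac75Q+13L_0\eta^2\le F$. Thus $\tau=T$, and \eqref{master3} shows that $S_T\le wG_T$ with $w=Q/\eta$. By \eqref{event} and \eqref{energy},
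\[
\tfrac34N_T\le2P^2\ell+w\left(G_0+\sqrt{2(B+1)N_T}+\sqrt{2T(AF+C)}\right).
\]
Using $w\sqrt{2(B+1)N_T}\le\frac14N_T+2(B+1)w^2$ and rearranging gives \eqref{rate3}.
\end{proof}

\subsection{Convex Optimization}
We need to bound the noise term in Lemma \ref{lem:convex}. Its quadratic variation is already controlled on $\cE$.

\begin{lemma}\label{lem:energy}
On $\cE$, we have $\sum_{t=1}^\tau\|\xi_t\|^2/G_{t-1}^2\le W$.
\end{lemma}
\begin{proof}
Put $\Xi_n=\sum_{t\le n}\|\xi_t\|^2$ and $K=(1+4\ell)P^2$. For $0\le n\le\tau$, \eqref{event} gives
\[
G_n^2-G_0^2=\Xi_n+2S_n-N_n\ge\Xi_n-4P^2\ell .
\]
As $\Xi_t\le\Xi_{t-1}+P^2$, it follows that $G_{t-1}^2\ge G_0^2+(\Xi_t-K)^+$ for $t\le\tau$. Therefore
\[
\sum_{t=1}^\tau\frac{\Xi_t-\Xi_{t-1}}{G_{t-1}^2}\le\int_0^{TP^2}\frac{du}{G_0^2+(u-K)^+}\le W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Define $\nu$ using the radius $R$ of the theorem. Put $\lambda=\sqrt{\ell/W}$ and
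\[
Z_t=-\one_{t\le\nu}\frac{\lambda\la v_t,\xi_t\ra}{RG_{t-1}} .
\]
Then $|Z_t|\le\lambda P/G_0\le\frac12$, so Lemma \ref{lem:ville}(ii) applies. Work on the intersection of its event with $\cE$. This has probability at least $1-2\delta$, and $\tau=T$ on it. Lemma \ref{lem:energy} gives $\sum_tZ_t^2\le\lambda^2W=\ell$, and hence
\[
-\sum_{t=1}^\nu\frac{\la v_t,\xi_t\ra}{G_{t-1}}\le\frac{2R\ell}{\lambda}=2R\sqrt{\ell W}.
\]
Replacing $G_{t-1}$ by $G_t$ changes the sum by at most $RP\sum_t(G_{t-1}^{-1}-G_t^{-1})\le RP/G_0\le R\sqrt W$. So
\[
-4\sum_{t=1}^\nu\theta_t\la v_t,\xi_t\ra\le4\eta R(1+2\sqrt\ell)\sqrt W\le\tfrac12R^2+40\eta^2(1+\ell)W .
\]
Lemma \ref{lem:convex} and \eqref{V} now give
\[
\|v_{\nu+1}\|^2+4\theta_\nu X_\nu\le2D^2+10\eta^2H+\tfrac12R^2+40\eta^2(1+\ell)W=R^2 .
\]
Thus $\nu=T$. With $w=R^2/(4\eta)$, the same inequality and \eqref{energy} yield
\[
X_T\le wG_T\le w\left(G_0+\sqrt{2aX_T}+\sqrt{2CT}\right)\le\tfrac12X_T+aw^2+wG_0+w\sqrt{2CT}.
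\]
Rearranging and applying Jensen's inequality gives \eqref{rate4}.
\end{proof}

\section{Analysis for Adaptive Step Sizes under Standard Smoothness}\label{sec:smooth}
The algorithm does not use $F$, so it suffices to find a level satisfying \eqref{eta adapt}. One exists because $Q$ grows sublinearly in $F$ when $L_1=0$.

\begin{proof}[Proof of Corollary \ref{cor}]
Here $L=L_0$, $M^2=4L_0F$ and $a=A+4(B+1)L_0$. Put $\Lambda=\log(\mathrm eT(1+\ell))$ and $F=c(1+\ell)\Lambda$, with $c\ge1$. With constants depending only on $\Delta_1,L_0,A,B,C,\eta,G_0$, we have $P^2=\cO(F)$ and $H=\cO(\Lambda\log(\mathrm ec))$. Hence
\[
\tfrac75Q+13L_0\eta^2=\cO\left(\Lambda\log(\mathrm ec)+\sqrt{F\ell\Lambda\log(\mathrm ec)}\right)=F\cdot\cO\left(\sqrt{\log(\mathrm ec)/c}\right).
\]
So \eqref{eta adapt} holds for a large enough constant $c$. Finally, insert $Q\le F$, $\ell\le F$, $H=\cO(F)$ and $W=\cO((1+\ell)F)$ into Theorems \ref{thm3} and \ref{thm4}. The terms containing $G_0$ are absorbed because $F$ and $R$ are bounded below by positive constants.
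\end{proof}

\section{Conclusion}
The six high-probability theorems of \cite{yhl} follow from one recursion for the momentum, the unweighted inequality \eqref{event}, and one further martingale bound in the convex case. In the non-convex case, the dependence of the step size on the current sample is handled by monotonicity alone. We have used the almost-sure noise assumption under which those theorems are stated. The sub-Gaussian variant and the supplementary results in expectation in \cite{yhl} are not treated here.

\appendix
\section{Complementary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:smooth}
Let $y\in\mR^d$ and $h=f(y)-f^*$.
\begin{enumerate}[(i)]
\item $\|\nabla f(y)\|^2\le4L_0h+4L_1^2h^2$.
\item If $8L_1\|x-y\|\le1$, then $h\le\frac75(f(x)-f^*)+13L_0\|x-y\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=\|\nabla f(y)\|$ and $r=\|x-y\|$. If $L_1r\le1$, integrating \eqref{smooth} along the segment gives
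\begin{align}\label{taylor}
|f(x)-f(y)-\la\nabla f(y),x-y\ra|\le\tfrac12(L_0+L_1p)r^2 .
\end{align}
For (i), take $x=y-\nabla f(y)/(L_0+L_1p)$ and use $f(x)\ge f^*$. This gives
\[
p^2\le2(L_0+L_1p)h\le2L_0h+\tfrac12p^2+2L_1^2h^2 .
\]
For (ii), part (i) gives $pr\le2\sqrt{h(L_0r^2+h/64)}\le h/4+8L_0r^2$. So, by \eqref{taylor},
\[
h\le f(x)-f^*+\tfrac{17}{16}pr+\tfrac12L_0r^2\le f(x)-f^*+\tfrac{17}{64}h+9L_0r^2 .
\]
Rearrange, using $\frac{64}{47}\le\frac75$ and $\frac{576}{47}\le13$.
\end{proof}

We use two classical facts. Hoeffding's lemma \cite{hoeffding} states that $\mE\exp(Z)\le\exp(c^2/2)$ if $\mE Z=0$ and $|Z|\le c$. Ville's inequality \cite{ville} states that a non-negative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

\begin{lemma}\label{lem:ville}
For $t\in[T]$, let $Z_t$ be determined by $z_1,\dots,z_t$, with $\mE_tZ_t=0$.
\begin{enumerate}[(i)]
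\item If $|Z_t|\le c_t$ with $c_t$ predictable, then with probability at least $1-\delta$, we have $\sum_{t\le n}Z_t\le\frac12\sum_{t\le n}c_t^2+\ell$ for all $n\in[T]$.
\item If $|Z_t|\le\frac12$, then with probability at least $1-\delta$, we have $\sum_{t\le n}Z_t\le\sum_{t\le n}Z_t^2+\ell$ for all $n\in[T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Y_t=Z_t-c_t^2/2$ in case (i) and $Y_t=Z_t-Z_t^2$ in case (ii). Then $\mE_t\exp(Y_t)\le1$. In case (i) this is Hoeffding's lemma. In case (ii) it follows from $u-u^2\le\log(1+u)$ for $u\ge-\frac12$ (cf.\ \cite{cms}), which holds because $\log(1+u)-u+u^2$ vanishes at $0$ and has derivative $u(1+2u)/(1+u)$. Apply Ville's inequality to $\exp(\sum_{t\le n}Y_t)$.
\end{proof}

\section{Omitted Proofs}\label{app:recover}
\begin{proof}[Proof of Proposition \ref{prop:recover}]
We restate the parameters of \cite{yhl} in the notation \eqref{constants}. Put $\ell_T=\log(T/\delta)\ge\ell$. The curvature constant used in \cite{yhl} equals $\bar L=\frac98L$.

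\medskip\noindent\textbf{Theorem 1.} The level in \cite{yhl} is
\[
F=8\Delta_1+8+32\ell_T^2+8\sqrt{\frac{2C}{L_0T}}\,\ell_T+\frac{303L_0}{224L_1^2},
\]
which is admissible since $\frac{303}{224}\ge\frac43$. The step size is the minimum of
\begin{gather*}
\frac1{4\sqrt{\bar LAT}},\qquad\frac1{2\sqrt{\bar LCT}},\qquad\frac1{8\bar L(B+1)},\qquad\frac1{8L_1\big(\sqrt{AF}+(\sqrt B+1)M+\sqrt C\big)},\\
\frac{F^{-1/2}}{3(A+4BL_0)},\qquad\frac{F^{-3/2}}{12BL_1^2}.
\end{gather*}
The first row implies the first four conditions in \eqref{eta const}. The second row gives $\eta(P^2-C)\le\frac23\sqrt F$. The fifth condition follows, because
\[
\eta P^2\ell\le\frac23\sqrt F\,\ell+\frac12\sqrt{\frac{C}{L_0T}}\,\ell\le\frac{F}{6\sqrt2}+\frac{F}{16\sqrt2}<\frac F6 .
\]
The right side of \eqref{rate1} is at most
\[
\frac{4\Delta_1}{\eta T}+\frac{4\sqrt{\bar L}\,(F\sqrt A+2\sqrt C)}{\sqrt T}+\frac{12P^2\ell_T}{T}.
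\]
The bound of \cite{yhl} is this expression with $1/\eta$ enlarged to the sum of the six reciprocals.

\medskip\noindent\textbf{Theorem 2.} The level is the same, and the minimum defining $\eta$ also includes $1/(16a)$. So the hypotheses hold. The bound of \cite{yhl} is at least
\[
\frac{D^2}{\eta T}+8\eta C+\frac{7}{16L_1}\sqrt{\frac{C\ell}{T}} .
\]
Since $F\ge8+32\ell^2\ge32\ell$, we have $L\ge2L_1^2F\ge64L_1^2\ell$. Hence $\eta C\ell\le\frac{1}{16L_1}\sqrt{C\ell/T}$, and \eqref{rate2} is at most $12$ times the last display.

\medskip\noindent\textbf{Theorem 3.} Here \cite{yhl} takes
\[
F=\frac85(\Delta_1+1+\ell_T)+\frac{303L_0}{1120L_1^2},\qquad
\eta\le\min\left\{\frac1{2\sqrt{\bar LH}},\ \frac1{8PH},\ \frac1{3P},\ \frac1{8L_1}\right\}.
\]
Then $2L\eta^2H\le\frac12$ and $2\eta P\sqrt{\ell H}\le\ell+\eta^2P^2H\le\ell+\frac1{24}$, so $Q\le\Delta_1+1+\ell$. Since $\frac{13}{64}\le\frac{303}{1120}$, condition \eqref{eta adapt} holds. Put $\bar w=5F/(8\eta)$. Then $Q/\eta\le\bar w$ and $4P^2\ell\le(1+\ell)^2/(9\eta^2)\le\bar w^2$. So \eqref{rate3} is at most
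\[
\frac{4\bar wG_0+8(B+1)\bar w^2}{T}+4\bar w\sqrt{\frac{2(AF+C)}{T}},
\]
which is the bound of \cite{yhl}.

\medskip\noindent\textbf{Theorem 4.} The parameters are those of Theorem 3. The bound of \cite{yhl} is at least
\begin{align}\label{their4}
\frac{4aD_a^4}{\eta^2T}+\frac{4D_a^2}{\eta}\sqrt{\frac{2C}{T}},
\end{align}
where the constants $D_a$ and $R_a$ defined there satisfy
\[
D_a^2\ge2D^2+10\eta^2H+512(1+\ell)R_a,\qquad
R_a=2\eta^2\log\left(1+\frac{TP^2}{2G_0^2}\right)+\frac{7\eta^2P^2\ell_T}{G_0^2}.
\]
For $T\ge2$ we have $1+4\ell\le7\ell_T$. Also $\log(1+u)\le2\log(1+u/2)$ for $u\ge0$. Hence $\eta^2W\le R_a$ and $R^2\le2D_a^2$. Since $a\ge4L_0$,
\[
\frac{R^2G_0}{2\eta}\le\frac{D_a^2G_0}{\eta}\le\frac{aD_a^4}{\eta^2}+\frac{G_0^2}{16L_0}.
\]
Thus \eqref{rate4} is at most \eqref{their4} plus $G_0^2/(16L_0T)$. This last term is $\cO(1/T)$ and is absorbed in the rate stated in \cite[Theorem 4]{yhl}.
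\end{proof}

\end{document}
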